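# Sample Complexity Lower Bounds for Quantum State Tomography up to a Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $\gamma>0$, and let $G$ be a compact group of $D\times D$ unitaries of dimension at most $(2-\gamma)D$. For large $D$ and every $\epsilon$ below a constant depending only on $\gamma$, we prove that learning a pure state to fidelity $1-\epsilon$ up to the action of $G$ requires $\Omega(D/\epsilon)$ copies if $G$ is connected, and $\Omega(D/(\epsilon\log D))$ copies in general. The first bound is tight and extends Yuen's $\Omega(rd/\epsilon)$ bound for mixed states. The second is attained by the group of permutation matrices when $\epsilon\ge D^{-1/20}$.

## 1 Background

Let $G\subseteq U(D)$ be a closed subgroup. In *tomography up to $G$*, an algorithm receives copies of a unit vector $\psi\in\mathbb C^D$ and may measure them jointly. With probability at least $2/3$, it must output a unit vector $\varphi$ such that
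$$\max_{g\in G}|\langle\varphi|g|\psi\rangle|^2\ge1-\epsilon .$$
Let $n(G,\epsilon)$ be the least number of copies that suffices. Ordinary pure state tomography gives $n(G,\epsilon)=O(D/\epsilon)$, and this is optimal for trivial $G$ [1].

Yuen [2] proved that learning a rank-$r$ state on $\mathbb C^d$ to fidelity $1-\epsilon$ takes $\Omega(rd/\epsilon)$ copies, and matching upper bounds are now known [3, 4]. By Uhlmann's theorem, learning such a state means learning its purification up to $G=U(r)\otimes I_d$, with $D=rd$. Yuen recovers the missing group element from $O(r^2/\epsilon)$ further copies and subtracts this cost from the pure state bound. Since $r^2=\dim G$, his proof suggests that no symmetry of small dimension can make tomography cheaper.

Some symmetries are known to help. For $G=U(k)\otimes U(k)$ the task is spectrum estimation, which Pelecanos, Spilecki, Tang and Wright [5] solve to constant error with $o(k^2)$ copies; see [6] for lower bounds. Classically, Valiant and Valiant [7] showed that learning a distribution on $D$ points up to relabeling, to constant error, takes $\Theta(D/\log D)$ samples. For general groups, the closest results we know are geometric. Green [8] showed that orbits of finite groups on the unit sphere have width $O(1/\sqrt{\log D})$, and Gorodski, Lange, Lytchak and Mendes [9] proved a universal diameter gap for quotients of spheres. Learning a state that is *promised* to be symmetric, as in [10], is a different problem.

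We determine how far Yuen's bound extends under a restriction on $\dim G$ alone.

**Theorem 1.** *For every $\gamma\in(0,1]$ there are $c,\epsilon_0,D_0>0$ with the following property. If $D\ge D_0$, $0<\epsilon\le\epsilon_0$, and $G\subseteq U(D)$ is a closed subgroup of real dimension at most $(2-\gamma)D$, then*
$$n(G,\epsilon)\ge \frac{cD}{\epsilon\log D}.$$
*If $G$ is also connected, then $n(G,\epsilon)\ge cD/\epsilon$.*

**Theorem 2.** *Let $\mathfrak S_D$ be the group of $D\times D$ permutation matrices. For $D^{-1/20}\le\epsilon<1$, we have $n(\mathfrak S_D,\epsilon)=O\big(D/(\epsilon\log D)\big)$.*

Thus, for large $D$ and small $\epsilon$, no finite group saves more than a factor $O(\log D)$, and permutations save that much in the range of Theorem 2. The threshold $2D$ is also sharp for connected groups: $U(k)\otimes U(k)$ has dimension $2D-1$ and needs only $o(D)$ copies at constant error [5].

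Taking $G=U(r)\otimes H$ strengthens Yuen's bound. If $H\subseteq U(d)$ is closed and connected, $r\le d$, and $\dim H\le(1-\gamma)rd$, then learning a rank-$r$ state *up to conjugation by $H$* still takes $\Omega(rd/\epsilon)$ copies, for large $rd$ and small $\epsilon$. To see this, trace out the purifying register, run the learner, replace its output by a state of rank at most $r$ of largest fidelity with it, and purify. Since $\sqrt{1-F}$ is a metric, the infidelity is at most $4\epsilon$. Similarly, learning a pure state of $k\ge3$ qudits of dimension $q$ up to local unitaries takes $\Theta(q^k/\epsilon)$ copies, for large $q^k$ and small $\epsilon$.

For disconnected groups our proof uses a structure theorem from [8], which rests on the classification of finite simple groups. The connected case does not need it.

## 2 The argument

We turn a learner into a measurement on bosonic coherent states. For connected $G$, this measurement locates an unknown amplitude within a set of exponentially small volume. For general $G$, it distinguishes sparse amplitudes from dense ones. Both tasks require many photons.

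For $\alpha\in\mathbb C^D$, let $|\alpha\rangle_c$ be the $D$-mode coherent state. We use three standard facts:

- The squared overlap of $|\alpha\rangle_c$ and $|\alpha'\rangle_c$ is $e^{-\|\alpha-\alpha'\|^2}$.
- A known vector can be added to $\alpha$ by a unitary displacement.
- The total photon number $\hat n$ is Poisson with mean $\|\alpha\|^2$, and observing $\hat n=k$ leaves the state $(\alpha/\|\alpha\|)^{\otimes k}$.

Throughout, $C$ is an absolute constant that may change between occurrences, and logarithms are natural. Let $B$ be the unit ball of $\mathbb C^D$, and let $\mathcal N(Y,\eta)$ be the number of balls of radius $\eta$ needed to cover $Y$.

Let $G^\circ$ be the identity component of $G$, and let $S=[G^\circ,G^\circ]$. We use the dimension hypothesis only through $\dim S\le(2-\gamma)D$. Adjoining the scalar unitaries to $G$ changes neither $S$ nor the learning problem, and preserves connectedness. We therefore assume that $G$ contains them, and put
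$$d_G(\psi,\varphi)=\min_{g\in G}\|\psi-g\varphi\|.$$

The analysis uses two geometric propositions, which we prove afterwards.

**Proposition 3.** *(a) If $G$ is connected and $\mathbb C^D$ is a sum of $p$ irreducible $G$-modules, then $\mathcal N(Gy,\eta)\le C^D\eta^{-\dim S-p}$ for all $y\in B$ and $\eta\in(0,1)$.*

*(b) Whether or not $G$ is connected, there is an orthonormal basis in which the set $Y_{\rm sp}$ of vectors in $B$ with at most $\gamma D/4$ nonzero coordinates satisfies $\mathcal N(GY_{\rm sp},\eta)\le C^D\eta^{-(2-\gamma/2)D}$ for all $\eta\in(0,1)$.*

**Proposition 4.** *Let $\eta\in(0,1)$, and let $D$ be sufficiently large in terms of $\eta$. There is a unit vector $a$ with the following property. For $0<\delta\le1/4$ and compact $Y\subseteq B$, define*
$$\psi_x=\frac{a+\delta x}{\|a+\delta x\|},\qquad X(Y)=\{x\in B:\ d_G(\psi_x,\psi_y)\le\eta\delta\text{ for some }y\in Y\}.$$
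*Then $\operatorname{vol}X(Y)\le(C\eta^2)^D\,\mathcal N(GY,\eta)\operatorname{vol}B$.*

### The reduction

Let $\mathcal A$ perform tomography up to $G$ using $n\ge1$ copies. We will choose $\eta$ depending only on $\gamma$, and then take $D$ large. Set $\delta=3\sqrt\epsilon/\eta$, which is at most $1/4$ when $\epsilon\le(\eta/12)^2$, and set $m=64n$.

Algorithm $\mathcal B$ receives $|\sqrt m\,\delta x\rangle_c$ for an unknown $x$ and takes three steps.

1. Displace the input to $|\sqrt m(a+\delta x)\rangle_c$.
2. Measure the total photon number, and give up if it is less than $n$.
3. Run $\mathcal A$ on $n$ of the resulting copies of $\psi_x$, and return its output $\varphi$.

Say that $\mathcal B$ *succeeds* if $d_G(\varphi,\psi_x)\le\sqrt{2\epsilon}$. For $x\in B$ the mean photon number in Step 2 is at least $36n$, so by Chebyshev's inequality $\mathcal B$ gives up with probability below $0.03$. Hence it succeeds with probability at least $0.64$. Since $2\sqrt{2\epsilon}\le\eta\delta$, for $x,y\in B$ we have
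$$d_G(\varphi,\psi_x)\le\sqrt{2\epsilon}\ \text{ and }\ d_G(\varphi,\psi_y)\le\sqrt{2\epsilon}\quad\Longrightarrow\quad x\in X(\{y\}).\tag{1}$$

**Connected groups.** Suppose first that $\dim S+p\le(2-\gamma/2)D$, and draw $x$ uniformly from $B$. By (1) and Propositions 3(a) and 4, any fixed output is successful for a set of $x$ of probability at most $(C\eta^{\gamma/2})^D$. Choose $\eta$ so that this is at most $(2e)^{-D}$.

The expectation of $2^{\hat n}$ in $|\alpha\rangle_c$ is $e^{\|\alpha\|^2}$. By Cauchy–Schwarz, every possible input state is therefore bounded above by the operator $e^{m\delta^2}2^{-\hat n}$, whose trace is $e^{m\delta^2}2^D$. Integrating over the outcomes of $\mathcal B$ gives
$$0.64\le e^{m\delta^2}2^D(2e)^{-D}.$$
So $m\delta^2\ge D-1$, which means $n=\Omega(D/\epsilon)$.

Otherwise $p>\gamma D/2$. Let $P_1,\dots,P_p$ project onto orthogonal irreducible summands, and pick a unit vector $e_j$ in each. For $\psi=\sum_j\psi_je_j$ and $g\in G$,
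$$|\langle\varphi|g|\psi\rangle|\le\sum_j\|P_j\varphi\|\,|\psi_j|.$$
Reporting $(\|P_j\varphi\|)_j$ thus solves tomography in $\mathbb C^p$ up to the diagonal group $U(1)^p$. That group falls under the first case, so $n=\Omega(p/\epsilon)=\Omega(D/\epsilon)$.

**General groups.** As in the support size lower bounds of [7, 11], we compare a dense prior with a sparse one. We build them by the classical device of sampling a band-limited density on a lattice [12].

Take a smooth even function $\phi\ge0$, compactly supported in $(-\frac12,\frac12)$, with $\int\phi^2=1$ and $(\int\phi)^4\ge1-\gamma/8$. Using the Fourier kernel $e^{-2\pi i\omega\cdot y}$, define on $\mathbb C=\mathbb R^2$
$$f(y_1,y_2)=|\hat\phi(y_1)|^2\,|\hat\phi(y_2)|^2 .$$
This is a Schwartz probability density with $f\le1$ and $f(0)\ge1-\gamma/8$. Its Fourier transform is supported in $(-1+\kappa,1-\kappa)^2$ for some $\kappa>0$.

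Let $\mu_0$ have density $f$, and let $\mu_1$ give mass $f(k)$ to each $k\in\mathbb Z^2$. Poisson summation yields
$$\hat\mu_1(\omega)=\sum_{k\in\mathbb Z^2}\hat f(\omega+k)=\hat\mu_0(\omega)\qquad\text{for }|\omega|\le\kappa .$$
In particular, $\mu_1$ is a probability measure. Let $M$ bound the second moments of both measures. The constants $\kappa$ and $M$ depend only on $\gamma$.

In the basis of Proposition 3(b), take $x=\xi/\sqrt{2MD}$, where the $\xi_i$ are independent with law $\mu_b$. The input to $\mathcal B$ is then $\tau_b^{\otimes D}$, where $\tau_b$ is the $\mu_b$-mixture of the one-mode states $|s\xi_1\rangle_c$ and $s^2=m\delta^2/(2MD)$.

Guess $b=1$ if the output $\varphi$ satisfies $d_G(\varphi,\psi_y)\le\sqrt{2\epsilon}$ for some $y\in Y_{\rm sp}$, and guess $b=0$ otherwise. By the law of large numbers, $x\in B$ with probability $1-o(1)$ in both cases.

- If $b=1$, then $x\in Y_{\rm sp}$ with probability $1-o(1)$. In that event the guess is right whenever $\mathcal B$ succeeds.
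- If $b=0$, the density of $x$ is at most $(2MD)^D$, while $\operatorname{vol}B\le(\pi e/D)^D$. Propositions 3(b) and 4 give $\Pr[x\in X(Y_{\rm sp})]\le(CM\eta^{\gamma/2})^D$, which is $o(1)$ for small enough $\eta$. For $x\in B\setminus X(Y_{\rm sp})$, (1) shows that the guess is right whenever $\mathcal B$ succeeds.

So the guess is right with probability at least $0.6$ in each case. We show that this is impossible if $s^2\le\kappa^2/\log D$. With $\nu=\mu_0-\mu_1$, the overlap formula gives
$$\|\tau_0-\tau_1\|_F^2=\iint e^{-s^2|y-y'|^2}d\nu(y)\,d\nu(y')=\int|\hat\nu(\omega)|^2\frac{\pi}{s^2}e^{-\pi^2|\omega|^2/s^2}d\omega\le4e^{-\pi^2\kappa^2/s^2}\le4D^{-8}.$$
Each $\tau_b$ has mean photon number at most $s^2M\le1$. By gentle measurement [13], projecting onto fewer than $D^4$ photons changes it by at most $2D^{-2}$ in trace norm. Therefore
$$\operatorname{Tr}|\tau_0-\tau_1|\le D^2\cdot2D^{-4}+4D^{-2},\qquad\text{so}\qquad \operatorname{Tr}|\tau_0^{\otimes D}-\tau_1^{\otimes D}|\le6/D .$$
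For large $D$, no measurement distinguishes these states with probability $0.6$. Hence $s^2>\kappa^2/\log D$, that is, $n=\Omega(D/(\epsilon\log D))$. This proves Theorem 1, given the two propositions.

### The geometry

We treat the discrete and continuous parts of $G$ separately. A *frame* in $\mathbb C^q$ is an unordered set of $q$ mutually orthogonal lines.

**Lemma 5.** *Every closed subgroup $N\subseteq U(q)$ with abelian identity component has a frame whose $N$-orbit contains at most $C^q$ frames.*

*Proof.* We use a weakened form of a result of Green [8, §4], which builds on work of Collins [14]:

> For large $q$, if a finite primitive group $F\subseteq U(q)$ has more than $2^q$ elements modulo scalars, then $F$ has a normal subgroup isomorphic to an alternating group $\mathfrak A_k$ with $k\ge q^{2/3}$.

Here *primitive* means that $F$ permutes the blocks of no nontrivial direct sum decomposition. For unitary groups it suffices to consider orthogonal decompositions. We induct on $q$, with $C\ge2$ fixed and sufficiently large.

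Suppose that $N$ permutes the blocks of a nontrivial orthogonal decomposition $\bigoplus_jV_j$. In each orbit of blocks, apply the induction hypothesis to one block and its stabilizer, and transport the resulting frame to the other blocks by elements of $N$. Every image of the union of these frames restricts on $V_j$ to one of at most $C^{\dim V_j}$ frames. There are therefore at most $C^q$ images.

Otherwise $N$ is primitive. Its normal abelian subgroups are then scalar, because $N$ permutes their weight spaces. In particular $N^\circ$ is scalar, so $F=(U(1)N)\cap SU(q)$ is a finite primitive group with the same action on lines. For bounded $q$, Jordan's theorem bounds the order of $F$ modulo scalars. If that order is at most $C^q$, any frame works. So we may assume that $q$ is large and Green's result applies.

By primitivity, $\mathbb C^q=W\otimes\mathbb C^e$ for a single nontrivial irreducible $\mathfrak A_k$-module $W$, and $\dim W\le k^{3/2}$. For large $k$, every irreducible $\mathfrak A_k$-module other than the trivial one and the standard $(k-1)$-dimensional one has dimension at least $k(k-3)/4$ [15]. So $W$ is the standard module.

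Since $\operatorname{Aut}(\mathfrak A_k)=\mathfrak S_k$, Schur's lemma writes each element of $F$ as $\sigma\otimes u$, with $\sigma\in\mathfrak S_k$ and $u$ in a finite subgroup of $U(e)$. The restriction of $W$ to $\mathfrak S_{k-1}$ is the permutation representation, so $W$ has a frame with at most $k$ images. Tensor it with the frame in $\mathbb C^e$ given by induction. The result has at most $kC^e\le C^{(k-1)e}$ images. ∎

**Lemma 6.** *Let $S\subseteq U(D)$ be compact, connected and semisimple. Every element of $S$ equals $\exp X$ for some $X$ in its Lie algebra with $\|X\|\le2\pi D$. For $\eta\in(0,1)$, the group $S$ has an $\eta$-net in operator norm of size at most $C^{D+\dim S}\eta^{-\dim S}$.*

*Proof.* Write the Lie algebra as a sum of simple ideals $\mathfrak s_i$, of rank $\ell_i$ and dimension $k_i$. Then $\ell_i^2\le k_i\le4\ell_i^2$. Conjugating into the fundamental alcove shows that each element of $S$ is $\exp\sum_iX_i$ with $X_i\in\mathfrak s_i$ and $\|\operatorname{ad}X_i\|\le2\pi$.

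For a nontrivial irreducible representation $\rho$ of $\mathfrak s_i$ of dimension $v$, let $L(\rho)\ge1$ be least such that $\|\rho(X)\|\le L(\rho)\|\operatorname{ad}X\|$ for all $X$. The weights of $\rho$ are connected by root steps and $\rho(X)$ is traceless, so $L(\rho)\le v$. We claim that
$$k_i\log L(\rho)\le C(k_i+v).\tag{2}$$
This follows from $L(\rho)\le v$ if $\ell_i$ is bounded or $v\ge\ell_i^{5/2}$. In the remaining case, $\mathfrak s_i$ is classical of large rank. Its irreducible representations of dimension below $\ell_i^{5/2}$ occur in tensor products of at most two factors, each the defining representation or its dual. (This is a standard consequence of Weyl's dimension formula; compare [16, Theorem 5.1].) Any two weights of the defining representation are at most two root steps apart, so $L(\rho)\le4$. This proves (2).

Now decompose $\mathbb C^D$ into irreducible $S$-modules. Each summand $V$ is a tensor product of nontrivial representations $\rho_1,\rho_2,\dots$ of distinct ideals, ordered so that their dimensions satisfy $v_1\ge v_2\ge\dots\ge2$. Since $\sum_jv_j\le\dim V$, the first assertion follows.

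For each $i$, let $\Lambda_i$ be the largest value of $2^jL(\rho_j)$ over the summands in which $\mathfrak s_i$ acts, where $j$ is its position in that summand. Approximate each $X_i$ to within $\eta/\Lambda_i$ in the norm $\|\operatorname{ad}(\cdot)\|$. On every summand this changes $\sum_iX_i$, and hence its exponential, by at most $\eta\sum_j2^{-j}\le\eta$. We obtain a net of size at most $\prod_i(14\Lambda_i/\eta)^{k_i}$.

It remains to show that $\sum_ik_i\log\Lambda_i\le C(D+\dim S)$. Assign each $i$ to a summand $V$ attaining $\Lambda_i$. By (2), the terms $k_i\log L(\rho_j)$ total at most $C(\dim S+D)$. The terms $jk_i$ with $j=1$ total at most $\dim S$. For $j\ge2$,
$$jk_i\le jv_j^2\le j\,2^{2-j}\dim V,$$
and these terms total at most $6D$. ∎

Fix a maximal torus $T$ of $G^\circ$ and a system of positive roots, and let $N$ be the subgroup of $G$ preserving both under conjugation. All such pairs are conjugate under $G^\circ$, so $G=G^\circ N$. Also $N\cap G^\circ=T$ and $G^\circ=ST$. Thus
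$$G=SN,\qquad N^\circ=T .$$

*Proof of Proposition 3.* For (a), $G$ is the product of $S$ and a central torus, which acts by a scalar on each of the $p$ summands. Combine Lemma 6 with a net for these $p$ phases.

For (b), apply Lemma 5 to $N$ and choose a basis along the resulting frame. Then $NY_{\rm sp}$ lies in the unit balls of at most $C^D2^D$ subspaces, each of complex dimension at most $\gamma D/4$. Hence $\mathcal N(NY_{\rm sp},\eta/2)\le C^D\eta^{-\gamma D/2}$. Combining this cover with an $\eta/2$-net of $S$ covers $GY_{\rm sp}=SNY_{\rm sp}$. ∎

*Proof of Proposition 4.* We first choose $a$. The group $N$ preserves the joint kernel of the raising operators of $S$. Apply Lemma 5 on this subspace, and let $a$ span a line of the frame. Since $T$ is connected, it fixes the frame and each of its lines, so $a$ is a highest weight vector. The $N$-orbit of its line contains at most $DC^D$ lines, all spanned by highest weight vectors. Hence $Ga$ is a union of at most $DC^D$ sets of the form $O=U(1)Sb$, with $b$ a unit highest weight vector.

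Fix such an $O$. Let $\lambda$ be the weight of $b$ under $S$, let $V$ be the irreducible $S$-module that $b$ generates, and let $t$ be the number of positive roots not orthogonal to $\lambda$. Coroots have height at most $4\max_i\ell_i\le4\sqrt{2D}$. Weyl's dimension formula therefore gives $D\ge\big(1+\frac1{4\sqrt{2D}}\big)^t$, so
$$t=O(\sqrt D\log D).$$

We bound the size of $O$ at large scales and at small scales. For large scales, give $U(1)S$ the bi-invariant metric induced by the Frobenius norm. Its diameter is at most $CD^{3/2}$ by Lemma 6. Its quotient by the stabilizer of $b$ has dimension at most $2t+1$, has nonnegative curvature, and maps onto $O$ by a $1$-Lipschitz map. The Bishop–Gromov inequality gives
$$\mathcal N(O,\zeta)\le(CD^{3/2}/\zeta)^{2t+1}\qquad(0<\zeta<1).\tag{3}$$

For small scales, let $E$ be the span of $b$ and its images under the negative root vectors, so that $\dim_{\mathbb C}E\le t+1$. We claim that
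$$\operatorname{dist}(b',E)\le3D^3\|b'-b\|^2\qquad\text{for all }b'\in O.\tag{4}$$
Let $H_{b'}$ be the Frobenius-orthogonal projection of $|b'\rangle\langle b'|$ onto the Hermitian generators of $S$ on $V$. This map is equivariant, and $\|H_{b'}-H_b\|\le\sqrt2\|b'-b\|$.

The operator $H_b$ is the Cartan element dual to $\lambda$ under the trace form, so it acts on the weight space of $\lambda'$ by $(\lambda,\lambda')$. Put $\theta=(\lambda,\lambda)$. For every weight $\lambda'\ne\lambda$ of $V$,
$$\theta-(\lambda,\lambda')\ge\tfrac12\|\lambda-\lambda'\|^2\ge\frac1{2D^3}.$$
The first inequality uses $\|\lambda'\|\le\|\lambda\|$. The second holds because $\lambda-\lambda'$ takes a nonzero integer value on some coroot, and a coroot has Frobenius norm at most $D^{3/2}$.

By equivariance $H_{b'}b'=\theta b'$, so
$$(\theta-H_b)b'=(H_{b'}-H_b)b+(H_{b'}-H_b)(b'-b).$$
The first term on the right lies in $E$. The space $E$ is $H_b$-invariant and contains the top eigenvector $b$. Projecting onto its orthogonal complement in $V$ proves (4).

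Next we cover the part of $O$ within distance $11\delta$ of $a$ by balls of radius $\eta\delta$. If $\delta\ge\eta/(10^4D^3)$, use (3). Otherwise apply (4) at a point of this part, which is allowed by homogeneity. The whole part then lies within $3D^3(22\delta)^2\le\eta\delta/2$ of a subspace of complex dimension at most $t+1$, so $(C/\eta)^{2t+2}$ balls suffice. In both cases we need at most $(CD/\eta)^{C(t+1)}$ balls, which is at most $2^D$ when $D$ is large in terms of $\eta$. Summing over the sets $O$, we find that
$$Z=\{(ga-a)/\delta:\ g\in G\}\cap11B\qquad\text{satisfies}\qquad\mathcal N(Z,\eta)\le C^D .$$

Finally, suppose that $\|\psi_x-g\psi_y\|\le\eta\delta$ with $x\in B$ and $y\in Y$. Write $ga=a+\delta u$ and $\|a+\delta x\|/\|a+\delta y\|=1+\beta\delta$. Then $|\beta|\le3$ and $1+\beta\delta\ge3/5$. Clearing denominators gives
$$\|x-\beta a-(1+\beta\delta)(u+gy)\|\le2\eta .$$
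This forces $\|u\|\le11$, so $u\in Z$. Approximating each of $\beta$, $u$ and $gy$ to within $\eta$ covers $X(Y)$ by $(7/\eta)\,C^D\mathcal N(GY,\eta)$ balls of radius $C\eta$. Since $7/\eta\le2^D$ for large $D$, the volume bound follows. ∎

### Permutations save a logarithm

We prove Theorem 2 by kernel deconvolution in Wasserstein distance, an idea from [17]; see [18] for its connection to estimation up to permutation. We may assume that $D$ is large. Let $m=\lceil KD/(\epsilon\log D)\rceil$ for a large absolute constant $K$, so that $m\le D^{1.05}$.

Take the density $f$ constructed above with $\gamma=1$. Put $h^2=1000/\log D$ and $f_h(y)=h^{-2}f(y/h)$, and for $x\in\mathbb C^D$ define $p_x=\sum_if_h(\cdot-x_i)$. Define the kernel $J$ by $\hat J(\omega)=\hat f(h\omega)e^{\pi^2|\omega|^2}$. By Plancherel,
$$\|J\|_2^2\le4h^{-2}e^{4\pi^2/h^2}\le D^{0.1}.$$

The algorithm has three steps.

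1. Draw $k$ from the Poisson distribution with mean $m$, and give up if $k>2m$. Regard $\psi^{\otimes k}$ as a state of $D$ modes, and heterodyne it to obtain $z\in\mathbb C^D$.
2. Form $\tilde p=\sum_iJ(\cdot-z_i)$.
3. Find $x'$ with $\|x'\|^2=m$, $\|x'-z\|_\infty\le\log D$ and $\|p_{x'}-\tilde p\|_2\le D^{0.6}$. Output $x'/\sqrt m$.

The Poisson mixture of the states $\psi^{\otimes k}$ equals the mixture of the coherent states $|x\rangle_c$ with $x=e^{i\vartheta}\sqrt m\,\psi$ and $\vartheta$ uniform. So, up to total variation distance $o(1)$, the outcome $z$ is $x$ plus standard complex Gaussian noise. Given $x$, we have $\mathbb E\tilde p=p_x$ and $\mathbb E\|\tilde p-p_x\|_2^2\le D^{1.1}$. Hence $x$ itself meets the conditions of Step 3 with probability $1-o(1)$. In that event,
$$\|x-x'\|_\infty\le2\log D,\qquad\|p_x-p_{x'}\|_2\le2D^{0.6}.$$

We now match the coordinates of $x$ to those of $x'$. Let $R=D^{0.1}$ and $w=D^{0.02}$. At most $m/R^2\le D^{0.85}$ coordinates have $|x_i|\ge R$. By averaging, some interval $[R'-w,R'+w]\subseteq[R,2R]$ contains only $O(D^{0.77})$ of the moduli $|x_i|$. Let $I=\{i:|x_i|\le R'\}$. Matching each index outside $I$ to itself costs $O(D^{0.85}\log^2D)$ in squared distance.

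Let $q$ and $q'$ be the sums defining $p_x$ and $p_{x'}$, restricted to $I$, and let $\Delta$ be the disc of radius $R'$. If $|x_i|$ lies outside the chosen interval, then $x_i$ and $x_i'$ lie on the same side of $\partial\Delta$, at distance at least $w/2$ from it. Since $f$ is Schwartz, their kernels put mass at most $1/D$ on the other side. Consequently
$$\|q-q'\|_1\le\int_\Delta|p_x-p_{x'}|+O(D^{0.77})=O(RD^{0.6}+D^{0.77})=O(D^{0.77}).$$

Push $q$ and $q'$ forward by the nearest-point projection onto the disc of radius $3R$. This map is $1$-Lipschitz and fixes $x_i$ and $x_i'$ for $i\in I$. The two resulting measures have equal mass and can be coupled at quadratic cost $O(R^2D^{0.77})=O(D^{0.97})$. Each can be coupled to the corresponding point set, $(x_i)_{i\in I}$ or $(x_i')_{i\in I}$, at cost $O(h^2D)$.

The triangle inequality for the quadratic Wasserstein distance, together with Birkhoff's theorem, now gives a permutation $\sigma$ with
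$$\|x'-\sigma x\|^2=O(D/\log D).$$
The infidelity of the output, up to $\mathfrak S_D$, is at most $\|x'-\sigma x\|^2/m$. This is at most $\epsilon$ when $K$ is large enough, which proves Theorem 2.

## 3 Conclusion

For large $D$ and small $\epsilon$, a compact symmetry group of dimension at most $(2-\gamma)D$ reduces the cost of pure state tomography by at most a constant factor if it is connected, and by at most a factor $O(\log D)$ in general. Permutations achieve the logarithmic saving for $\epsilon\ge D^{-1/20}$. Unlike the reduction in [2], ours never recovers the missing group element, a step that can cost as much as tomography itself.

Two questions remain: (a) can $\dim G$ be replaced by the largest dimension of an orbit, and (b) exactly which finite groups admit an unbounded saving? The difficulty with (a) is that Lemma 6 covers the whole group. When stabilizers are large this is wasteful, and one would need comparable covering bounds for individual orbits.

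## References

[1] D. Bruß and C. Macchiavello. Optimal state estimation for $d$-dimensional quantum systems. *Phys. Lett. A* 253, 1999.

[2] H. Yuen. An improved sample complexity lower bound for (fidelity) quantum state tomography. *Quantum* 7, 890, 2023.

[3] A. Pelecanos, J. Spilecki and J. Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. Preprint, 2025.

[4] A. Pelecanos, J. Spilecki, E. Tang and J. Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806.

[5] A. Pelecanos, J. Spilecki, E. Tang and J. Wright. The Keyl–Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117.

[6] M. Fanizza, R. O'Donnell and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

[7] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

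[8] B. Green. On the width of transitive sets: bounds on matrix coefficients of finite groups. *Duke Math. J.* 169, 2020.

[9] C. Gorodski, C. Lange, A. Lytchak and R. Mendes. A diameter gap for quotients of the unit sphere. *J. Eur. Math. Soc.* 25, 2023.

[10] S. Yoshida, K. Okigami, P. M. Posta and D. Grinko. Optimal learning of covariant quantum states and channels. arXiv:2609.39280.

[11] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 2019.

[12] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

[13] A. Winter. Coding theorem and strong converse for quantum channels. *IEEE Trans. Inf. Theory* 45, 1999.

[14] M. J. Collins. Bounds for finite primitive complex linear groups. *J. Algebra* 319, 2008.

[15] R. Rasala. On the minimal degrees of characters of $S_n$. *J. Algebra* 45, 1977.

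[16] F. Lübeck. Small degree representations of finite Chevalley groups in defining characteristic. *LMS J. Comput. Math.* 4, 2001.

[17] J. Dedecker and B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Anal.* 122, 2013.

[18] P. Rigollet and J. Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference* 8, 2019.
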